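# ON THE CHOICE OF BASIS FOR HYBRID SAMPLERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the random scan symmetric random walk Metropolis algorithm (RSM) on $\mathbb{R}^d$, $d\ge2$, depends on the basis along which it moves. The target density is positive and continuous, and the proposals are Gaussian. We show that spectral gaps are supermultiplicative under convolution of such proposals. It follows that the gap of the full-dimensional algorithm, with $d$ times the proposal variance, is at least an explicit constant times the product of the RSM gaps in any $d$ bases in general position. In the plane, geometric ergodicity of the RSM along two different pairs of orthogonal axes therefore implies that of the full-dimensional algorithm. We then determine all the possible sets of bases in which the RSM is geometrically ergodic. Up to the order and signs of the vectors, they are the $F_\sigma$ sets, with one further constraint when the full-dimensional algorithm is not geometrically ergodic: a single hyperplane must contain a vector of each basis.

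**Keywords:** Markov chain Monte Carlo; Metropolis-within-Gibbs; geometric ergodicity; spectral gap; linear reparametrisation.

**AMS subject classification:** 65C05, 60J05, 60J22.

# 1. Introduction

A random walk Metropolis algorithm on $\mathbb{R}^d$ may move all the coordinates together, or it may move a single coordinate chosen at random. The second strategy is the Random Scan Metropolis (RSM) algorithm. Sufficient conditions for its geometric ergodicity were given by Roberts and Rosenthal (1998) and by Fort, Moulines, Roberts and Rosenthal (2003). For the full-dimensional algorithm, see Roberts and Tweedie (1996) and Jarner and Hansen (2000).

The RSM requires a choice of coordinates, and two examples of Fort et al. (2003) show that this choice matters. For the density

$$p(x)\propto\exp\left(-(x_1^2+x_1^2x_2^2+x_2^2)\right),\tag{1}$$

the RSM is geometrically ergodic although the full-dimensional algorithm is not (their Example 3). When the axes are turned by $45^\circ$, the RSM also fails to be geometrically ergodic (their Example 6). Call a basis *good* for a target if the RSM in that basis is geometrically ergodic. How many good bases can there be when the full-dimensional algorithm fails? More generally, which sets occur as the set of good bases of some target?

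In this paper we answer both questions for positive continuous targets and Gaussian proposals. If the full-dimensional algorithm is not geometrically ergodic, then one fixed hyperplane contains a vector of every good basis. In particular, *in the plane, the RSM can succeed where the full-dimensional algorithm fails for at most one pair of orthogonal axes*. This is a consequence of explicit inequalities between spectral gaps, whose constants do not depend on the target (Theorem 5). The qualitative statement extends to block updates and random directions (Theorem 7). Conversely, the only other restrictions on the set of good bases are its obvious symmetries and the fact that it is a countable union of closed sets (Theorem 8). The main tool is a dimension-free inequality for convolutions of proposals (Theorem 3).

Earlier comparisons of component-wise samplers mostly keep the coordinates fixed. They relate different scans (Johnson, Jones and Neath (2013), Kwon, Jones and Qin (2026)), or Metropolis-within-Gibbs to the Gibbs sampler (Roberts and Rosenthal (1997), Ascolani, Roberts and Zanella (2024), Secchi and Zanella (2025)). For the Gibbs sampler, a spectral gap survives the merging of coordinates into blocks (Mak and Hobert (2026)); the density (1) shows that this is false for Metropolis updates. Neal and Roberts (2006) compare block sizes for special targets by means of diffusion limits. Andrieu, Lee, Power and Wang (2024) bound the gap of the full-dimensional algorithm from below, given a bound on its acceptance probability and an isoperimetric inequality for the target. No isoperimetric, convexity or tail assumption is made here.

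Let $d\ge 2$. Denote by $|\cdot|$ the Euclidean norm and by $e_1,\dots,e_d$ the standard basis. Subspaces and hyperplanes are always linear. Our only assumption on the target is the following.

**(A1)** The target distribution $\pi$ has a positive continuous density $p$ on $\mathbb{R}^d$.

An *increment law* is a symmetric probability measure $\nu$ on $\mathbb{R}^d$, possibly singular. From the state $x$, the Metropolis kernel $P_\nu$ proposes $x+z$ with $z\sim\nu$, and accepts with probability $\alpha(x,x+z)$, where $\alpha(x,y):=1\wedge p(y)/p(x)$. This kernel is reversible with respect to $\pi$, and depends linearly on $\nu$.

Let $\mathbb{B}$ be the set of bases $B=(u_1,\dots,u_d)$ made of unit vectors, not necessarily orthogonal. It is an open subset of a product of spheres. Write $N(\Sigma)$ for the centred Gaussian law with positive semi-definite covariance $\Sigma$.

**(A2)** For some fixed $\sigma>0$, the RSM kernel $P_B$ in the basis $B$ and the full-dimensional kernel $P_{\rm FD}$ are the Metropolis kernels with increment laws

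$$\nu_B:=\frac1d\sum_{u\in B}N(\sigma^2uu^{\top}),\qquad \nu_{\rm FD}:=N(d\sigma^2I).$$

This form of the proposals matters only for the explicit bounds. The statements on geometric ergodicity hold for all positive, continuous and symmetric proposal densities (see Remark 1).

# 2. From hybrid samplers to the full-dimensional algorithm

## 2.1. Background and assumptions.

We call a kernel $P$ *geometrically ergodic* if it is $\phi$-irreducible and aperiodic and if, for some $\lambda<1$, we have $\|P^n(x,\cdot)-\pi\|_{\rm TV}=O(\lambda^n)$ for $\pi$-almost all $x$. The next result combines Meyn and Tweedie (1993), Roberts and Rosenthal (1997) and Roberts and Tweedie (2001). It is contained in Theorem 1 of Gallegos-Herrada, Ledvinka and Rosenthal (2024).

**Theorem 1.** *Let $P$ be a $\phi$-irreducible, aperiodic kernel on $\mathbb{R}^d$, reversible with respect to $\pi$. The following are equivalent.*

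*(i) $P$ is geometrically ergodic.*

*(ii) $P$ has norm less than one on $\{f\in L^2(\pi):\pi(f)=0\}$.*

*(iii) There exist a $\pi$-a.e. finite function $V\ge1$, a small set $C$ and constants $\lambda<1$, $b<\infty$ such that $PV\le\lambda V+b\mathbb{1}_C$.*

Under (A1) and (A2), the kernels $P_B$ and $P_{\rm FD}$ are $\phi$-irreducible and aperiodic, and balls are small. For $P_B$ this is Proposition 2 of Fort et al. (2003), after a linear change of variables. For $P_{\rm FD}$, see Roberts and Tweedie (1996).

For an increment law $\nu$, define the acceptance probability and its infimum by

$$A_\nu(x):=\int\alpha(x,x+z)\,\nu(dz),\qquad a(\nu):=\inf_xA_\nu(x).$$

The Dirichlet form $\mathcal{E}_\nu(f):=\langle f,(I-P_\nu)f\rangle_{L^2(\pi)}$ is given by

$$\mathcal{E}_\nu(f)=\int D_f(z)\,\nu(dz),\qquad D_f(z):=\frac12\int\big(f(x+z)-f(x)\big)^2\,\{p(x)\wedge p(x+z)\}\,dx.\tag{2}$$

Note that $0\le D_f\le2\,{\rm Var}_\pi(f)$. The spectral gap is $\gamma(\nu):=\inf\{\mathcal{E}_\nu(f):{\rm Var}_\pi(f)=1\}$. We set $\gamma_B:=\gamma(\nu_B)$ and $\gamma_{\rm FD}:=\gamma(\nu_{\rm FD})$.

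An increment law is *hybrid* if it is a mixture $\nu=\int\nu_\theta\,w(d\theta)$ of increment laws, where each $\nu_\theta$ has a density with respect to Lebesgue measure on some subspace $E_\theta\ne\{0\}$. This covers $\nu_B$, $\nu_{\rm FD}$, random scans of possibly overlapping blocks, and moves along random directions. We collect some elementary facts. Part (i) is well known (see Roberts and Tweedie (1996) and Brown and Jones (2022)).

**Proposition 2.** *Assume (A1), and let $\nu,\eta$ be increment laws.*

*(i) $\gamma(\nu)\le a(\nu)$.*

*(ii) $A_{\nu*\eta}(x)\ge a(\eta)A_\nu(x)$ for all $x$.*

*(iii) Suppose that $\nu\ll\eta$. If $\gamma(\nu)>0$, then $\gamma(\eta)>0$. If $A_\eta(x^j)\to0$ along a sequence $\{x^j\}$, then $A_\nu(x^j)\to0$.*

*(iv) If $\nu$ is hybrid and $P_\nu$ is $\phi$-irreducible and aperiodic, then $P_\nu$ is geometrically ergodic if and only if $\gamma(\nu)>0$.*

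*Proof.* For a ball $C$ we have $\mathcal{E}_\nu(\mathbb{1}_C)\le\pi(C)\sup_CA_\nu$ and ${\rm Var}_\pi(\mathbb{1}_C)=\pi(C)(1-\pi(C))$. The function $A_\nu$ is continuous, so (i) follows by shrinking $C$ to a point. Part (ii) follows from $\alpha(x,y')\ge\alpha(x,y)\alpha(y,y')$.

For (iii), note that if $0\le g\le2$, then for every $M$,

$$\int g\,d\nu\le M\int g\,d\eta+2\,\nu\{d\nu/d\eta>M\}.$$

The last term tends to zero as $M\to\infty$. Apply this to $g=D_f$ with ${\rm Var}_\pi(f)=1$, and to $g(z)=\alpha(x^j,x^j+z)$.

For (iv), by Theorem 1 it suffices to bound the spectrum of $P_\nu$ away from $-1$. Let $\beta$ be the infimum of the characteristic function of $\nu$. The Riemann–Lebesgue lemma on $E_\theta$ shows that the corresponding infimum for each $\nu_\theta$ exceeds $-1$, so $\beta>-1$. Set $L_t:=\{p>t\}$, so that

$$p(x)\wedge p(y)=\int_0^\infty\mathbb{1}_{L_t}(x)\,\mathbb{1}_{L_t}(y)\,dt.\tag{3}$$

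With $g_t:=f\mathbb{1}_{L_t}$, Plancherel's formula gives

$$\mathcal{E}_\nu(f)\le\frac12\int_0^\infty\!\!\iint\big(g_t(x+z)-g_t(x)\big)^2dx\,\nu(dz)\,dt\le(1-\beta)\int_0^\infty\!\!\int g_t^2\,dx\,dt=(1-\beta)\,\pi(f^2).$$

Hence the spectrum of $P_\nu$ lies in $[\beta,1]$. □

**Remark 1.** By (iii) and (iv), the geometric ergodicity of $P_B$ or of $P_{\rm FD}$ does not depend on $\sigma$. It is also unchanged if the Gaussian densities are replaced by other positive, continuous and symmetric densities, or if the weights $1/d$ are replaced by other positive weights.

## 2.2. A convolution inequality.

We say that $\nu$ is a *difference law* if it is a mixture of laws of the form ${\rm Law}(Z'-Z)$, with $Z$ and $Z'$ independent and identically distributed. Every mixture of centred Gaussian laws, degenerate or not, is a difference law.

**Theorem 3.** *Assume (A1). Let $\nu$ be a difference law and let $\eta$ be any increment law. Then*

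$$\mathcal{E}_{\nu*\eta}(f)\ge a(\eta)\,\mathcal{E}_\nu(f),\qquad f\in L^2(\pi).\tag{4}$$

*In particular, $\gamma(\nu*\eta)\ge a(\eta)\,\gamma(\nu)\ge\gamma(\eta)\,\gamma(\nu)$.*

*Proof.* Both sides of (4) are linear in $\nu$ and continuous in $f\in L^2(\pi)$. We may thus assume that $\nu={\rm Law}(Z'-Z)$ and that $f$ is a bounded Borel function. For $c\in\mathbb{R}^d$, let $\rho_c$ be the law of $c+Z$, and set

$$J(c,c'):=\frac12\iint\big(f(x)-f(y)\big)^2\,\{p(x)\wedge p(y)\}\,\rho_c(dx)\,\rho_{c'}(dy).$$

By translation invariance of Lebesgue measure, $\int J(c,c+z)\,dc=\mathbb{E}[D_f(z+Z'-Z)]$. Therefore

$$\mathcal{E}_\nu(f)=\int J(c,c)\,dc,\qquad\mathcal{E}_{\nu*\eta}(f)=\iint J(c,c+z)\,dc\,\eta(dz).\tag{5}$$

For $t>0$, define

$$h_c(t):=\rho_c(L_t),\qquad S_c(t):=\inf_{b\in\mathbb{R}}\int_{L_t}(f-b)^2\,d\rho_c.$$

The sets $L_t$ decrease, so $S_c$ is non-increasing. When $h_c(t)>0$, the infimum is attained at the $\rho_c$-average $m_c(t)$ of $f$ over $L_t$; otherwise we put $m_c(t):=0$. Expanding the square, and omitting the argument $t$, we find

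$$\int_{L_t}\int_{L_t}\big(f(x)-f(y)\big)^2\rho_c(dx)\,\rho_{c'}(dy)=h_{c'}S_c+h_cS_{c'}+h_ch_{c'}(m_c-m_{c'})^2.$$

By (3), it follows that

$$J(c,c')\ge\frac12\int_0^\infty(h_{c'}S_c+h_cS_{c'})\,dt,$$

with equality when $c=c'$. Insert this in (5) with $c'=c+z$. The two terms contribute equally, as is seen from the substitution $(c,z)\mapsto(c+z,-z)$ and the symmetry of $\eta$. With $k_c(t):=\int h_{c+z}(t)\,\eta(dz)$, we obtain

$$\mathcal{E}_\nu(f)=\int\!\!\int_0^\infty h_cS_c\,dt\,dc,\qquad\mathcal{E}_{\nu*\eta}(f)\ge\int\!\!\int_0^\infty k_cS_c\,dt\,dc.\tag{6}$$

We now compare the primitives of $h_c$ and $k_c$. For all $T\in[0,\infty]$ we have $p(x+z)\wedge T\ge\alpha(x,x+z)\,\{p(x)\wedge T\}$. Hence

$$\int_0^Tk_c\,dt=\iint\{p(x+z)\wedge T\}\,\eta(dz)\,\rho_c(dx)\ge a(\eta)\int\{p(x)\wedge T\}\,\rho_c(dx)=a(\eta)\int_0^Th_c\,dt.$$

Since $S_c$ is non-increasing, each set $\{t>0:S_c(t)>r\}$ is either empty or an interval with left end point $0$. Consequently,

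$$\int_0^\infty k_cS_c\,dt=\int_0^\infty\!\!\int_{\{S_c>r\}}k_c\,dt\,dr\ge a(\eta)\int_0^\infty\!\!\int_{\{S_c>r\}}h_c\,dt\,dr=a(\eta)\int_0^\infty h_cS_c\,dt.$$

Together with (6), this proves (4). The last assertion follows from Proposition 2(i). □

**Remark 2.** The factorisation of the proposal and the decomposition (3) into level sets have been used to prove that Metropolis kernels are positive operators; see Baxendale (2005) and Rudolf and Ullrich (2013). The final step of the proof is Hardy's lemma on monotone weights.

**Remark 3.** For Gaussian proposals with covariances $\Sigma\le\Sigma'$, Theorem 3 gives

$$\gamma(N(\Sigma'))\ge a(N(\Sigma'-\Sigma))\,\gamma(N(\Sigma)).$$

The usual method is to compare proposal densities pointwise, as in Tierney (1998) and Livingstone and Zanella (2022). For invertible $\Sigma'$ it yields the factor $(\det\Sigma/\det\Sigma')^{1/2}$ instead. That factor is $2^{-d/2}$ when $\Sigma'=2\Sigma$, and it vanishes for the singular proposals of the RSM.

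**Corollary 4.** *Assume (A1) and (A2). Suppose that $\gamma(\nu)>0$ for some increment law $\nu$, as is the case if there is a good basis. Then $P_{\rm FD}$ is geometrically ergodic if and only if $a(\nu_{\rm FD})>0$.*

*Proof.* Necessity follows from Proposition 2(i). Conversely, let $\rho:=(\delta_0+\nu)/2$. Then $\nu':=\rho*\rho$ is a difference law and $\nu'\ge\nu/2$. By Theorem 3,

$$\gamma(\nu'*\nu_{\rm FD})\ge a(\nu_{\rm FD})\,\gamma(\nu)/2>0.$$

Since $\nu'*\nu_{\rm FD}\ll\nu_{\rm FD}$, Proposition 2(iii) gives $\gamma_{\rm FD}>0$. □

Thus a vanishing acceptance probability is the only reason for which the full-dimensional algorithm can fail where the RSM succeeds.

## 2.3. Main result.

For bases $B_1,\dots,B_d$, set

$$\Delta(B_1,\dots,B_d):=\min\big\{|\det(u_1,\dots,u_d)|:u_1\in B_1,\dots,u_d\in B_d\big\}.$$

The bases are *in general position* if this number is positive. Independent, uniformly distributed orthonormal bases are almost surely in general position.

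**Theorem 5.** *Assume (A1) and (A2).*

*(a) For all $B_1,\dots,B_d\in\mathbb{B}$,*

$$\gamma_{\rm FD}\ge d^{-d/2}\,\Delta(B_1,\dots,B_d)\,\prod_{j=1}^d\gamma_{B_j}.\tag{7}$$

*(b) There is a unit vector $n_*$, depending only on $p$ and $\sigma$, such that for all $B\in\mathbb{B}$,*

$$\gamma_{\rm FD}\ge d^{-d/2}\,\gamma_B^{\,d}\,\min_{u\in B}|u\cdot n_*|^{d-1}.\tag{8}$$

*Proof.* Fix $f$ with ${\rm Var}_\pi(f)=1$. Given unit vectors $u_1,\dots,u_j$, write

$$\Sigma_j:=\sigma^2\sum_{i\le j}u_iu_i^\top,\qquad\mathcal{E}_j:=\mathcal{E}_{N(\Sigma_j)}(f).$$

We choose the vectors $u_j\in B_j$ one at a time. The number $\mathcal{E}_{\nu_{B_1}}(f)$ is the average of $\mathcal{E}_1$ over $u_1\in B_1$, so some $u_1\in B_1$ gives $\mathcal{E}_1\ge\gamma_{B_1}$.

Suppose that $u_1,\dots,u_{j-1}$ have been chosen. The average of $\mathcal{E}_j$ over $u_j\in B_j$ equals $\mathcal{E}_{N(\Sigma_{j-1})*\nu_{B_j}}(f)$. By Theorem 3 and Proposition 2(i), this is at least $\gamma_{B_j}\mathcal{E}_{j-1}$. We choose $u_j\in B_j$ with $\mathcal{E}_j\ge\gamma_{B_j}\mathcal{E}_{j-1}$. After $d$ steps, $\mathcal{E}_d\ge\prod_j\gamma_{B_j}$.

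We claim that

$$\mathcal{E}_{\nu_{\rm FD}}(f)\ge d^{-d/2}\,|\det(u_1,\dots,u_d)|\,\prod_{j=1}^d\gamma_{B_j}.\tag{9}$$

We may assume that the determinant is not zero. The matrix $\Sigma_d$ has trace $d\sigma^2$, so $\Sigma_d\le d\sigma^2I$. The ratio of the density of $\nu_{\rm FD}$ to that of $N(\Sigma_d)$ is therefore smallest at the origin, where it equals

$$\big(\det\Sigma_d/(d\sigma^2)^d\big)^{1/2}=d^{-d/2}|\det(u_1,\dots,u_d)|.$$

In view of (2), this gives (9), and (a) follows.

For (b), observe that the proof of (9) allows $B_j$ to depend on $u_1,\dots,u_{j-1}$. For a unit vector $n$, let

$$\kappa(n):=\sup_{B\in\mathbb{B}}\ \gamma_B\min_{u\in B}|u\cdot n|.$$

This function is Lipschitz, because $\gamma_B\le1$. Let $n_*$ be a point where it attains its minimum. If $\kappa(n_*)=0$, the right hand side of (8) vanishes for every $B$.

Otherwise, fix $B\in\mathbb{B}$ and $0<\kappa'<\kappa(n_*)$, and take $B_1:=B$. For $2\le j\le d$, choose a unit vector $n_j$ orthogonal to $u_1,\dots,u_{j-1}$, and then a basis $B_j$ such that $\gamma_{B_j}\min_{u\in B_j}|u\cdot n_j|>\kappa'$. The distance from $u_j$ to the span of its predecessors is at least $|u_j\cdot n_j|$, so that

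$$|\det(u_1,\dots,u_d)|\ge\prod_{j=2}^d|u_j\cdot n_j|.$$

By (9), $\mathcal{E}_{\nu_{\rm FD}}(f)\ge d^{-d/2}\gamma_B(\kappa')^{d-1}$. Take the infimum over $f$ and let $\kappa'\uparrow\kappa(n_*)$. Since $\kappa(n_*)\ge\gamma_B\min_{u\in B}|u\cdot n_*|$, we obtain (8). □

Combining Theorem 5 with Proposition 2(iv) gives the following.

**Corollary 6.** *Assume (A1) and (A2).*

*(i) If there are $d$ good bases in general position, then $P_{\rm FD}$ is geometrically ergodic.*

*(ii) If $P_{\rm FD}$ is not geometrically ergodic, then the hyperplane $n_*^\perp$ contains a vector of every good basis.*

*(iii) If $d=2$ and $B,B'$ are orthonormal bases whose axes differ by a rotation of angle $\theta\in(0^\circ,45^\circ]$, then*

$$\gamma_{\rm FD}\ge\tfrac12\,\sin\theta\ \gamma_B\,\gamma_{B'}.$$

**Remark 4.** Inequality (7) is reminiscent of the inequality of Loomis and Whitney (1949), by which the volume of a set is at least the product of the mean lengths of its sections in the $d$ coordinate directions. Here the spectral gaps play the roles of volume and length. Example 3 below shows that the exponents in (7) cannot be lowered.

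## 2.4. Block updates and random directions.

Corollary 6(ii) extends to all hybrid laws. No positivity is required of their densities.

**Theorem 7.** *Assume (A1) and (A2), and suppose that $P_{\rm FD}$ is not geometrically ergodic. Then there is a subspace $E_*\ne\mathbb{R}^d$ such that*

$$\gamma(\nu)\le\nu(E_*)\qquad\text{for every hybrid law }\nu.$$

*In particular, if $\nu$ is hybrid and $P_\nu$ is geometrically ergodic, then the block $E_\theta$ is contained in $E_*$ with positive probability.*

*Proof.* If $a(\nu_{\rm FD})>0$, Corollary 4 shows that $\gamma(\nu)=0$ for all $\nu$, and we take $E_*=\{0\}$.

Otherwise, fix a sequence $\{x^j\}$ such that $A_{\nu_{\rm FD}}(x^j)\to0$. For a subspace $E$, let $N_E$ be the standard Gaussian law on $E$, and set

$$\ell(E):=\limsup_jA_{N_E}(x^j).$$

Then $\ell(\{0\})=1$, whereas $\ell(\mathbb{R}^d)=0$ by Proposition 2(iii). Let $E_*$ have maximal dimension among the subspaces with $\ell(E)>0$.

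Let $\nu=\int\nu_\theta\,w(d\theta)$ be hybrid. The number $\nu_\theta(E_*)$ is $1$ if $E_\theta\subset E_*$ and $0$ otherwise, so $\nu(E_*)=w\{\theta:E_\theta\subset E_*\}$. For $m\ge1$, the law $N_{E_*}*\nu^{*m}$ is the mixture, under $w^{\otimes m}$, of the laws

$$N_{E_*}*\nu_{\theta_1}*\cdots*\nu_{\theta_m}.$$

Each of these has a density on $E:=E_*+E_{\theta_1}+\cdots+E_{\theta_m}$, since it is the image of an absolutely continuous law under a linear map onto $E$. If $E\ne E_*$, then $\ell(E)=0$, and by Proposition 2(iii) the acceptance probability of this law at $x^j$ tends to zero. The event $E=E_*$ has probability $\nu(E_*)^m$. By Proposition 2(ii) and dominated convergence,

$$\ell(E_*)\,a(\nu)^m\le\limsup_jA_{N_{E_*}*\nu^{*m}}(x^j)\le\nu(E_*)^m.$$

Taking $m$-th roots and letting $m\to\infty$ gives $a(\nu)\le\nu(E_*)$. We conclude by Proposition 2(i). □

## 2.5. Examples.

We first return to three densities of Fort et al. (2003), and then test the sharpness of (7).

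*2.5.1. Example 1.* For the density (1), the standard basis is good and $P_{\rm FD}$ is not geometrically ergodic. By Corollary 6(iii), the RSM fails to be geometrically ergodic for every other pair of orthogonal axes, however small the rotation. This recovers Example 6 of Fort et al. (2003) without any study of acceptance regions. The same argument applies to the density $p(x)\propto\exp(-(|x_1|+|x_1||x_2|+|x_2|))$ of their Example 9.

*2.5.2. Example 2.* For $b>1$, let

$$p(x)\propto e^{-|x_1|-b|x_2|}+e^{-b|x_1|-|x_2|}.$$

The standard basis is good, by Example 8 of Fort et al. (2003) and Remark 1. Since $\log p$ is Lipschitz, $a(\nu_{\rm FD})>0$. Corollary 4 shows that $P_{\rm FD}$ is geometrically ergodic as well.

*2.5.3. Example 3.* Let $p(x)\propto e^{-|x|^2}$. By Example 1 of Fort et al. (2003) and rotation invariance, all orthonormal bases have the same gap $g>0$. Fix orthonormal bases $B_1,\dots,B_d$ in general position, such that all their vectors $v$ satisfy $|v\cdot e_1|\ge c$ for some $c>0$.

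For $\varepsilon,\tau\in(0,1]$, let $M:=\varepsilon\,{\rm diag}(1,\tau,\dots,\tau)$. Consider the target $\tilde p(x):=p(M^{-1}x)/\det M$ and the bases $\tilde B_j:=(Mv/|Mv|)_{v\in B_j}$. Note that $c\varepsilon\le|Mv|\le\varepsilon$.

The map $M^{-1}$ carries $\tilde p$ to $p$. It carries the proposal along $Mv$ to

$$N(\sigma^2|Mv|^{-2}vv^\top)\ge|Mv|\,N(\sigma^2vv^\top).$$

Hence, for the target $\tilde p$,

$$\gamma_{\tilde B_j}\ge cg\,\varepsilon,\qquad\Delta(\tilde B_1,\dots,\tilde B_d)\ge\tau^{d-1}\Delta(B_1,\dots,B_d).$$

On the other hand, if $q$ is the density of $\nu_{\rm FD}$, then

$$\gamma_{\rm FD}\le A_{\nu_{\rm FD}}(0)\le\frac{q(0)}{\tilde p(0)}=\frac{q(0)}{p(0)}\,\varepsilon^d\tau^{d-1}.$$

Both sides of (7) are thus of order $\varepsilon^d\tau^{d-1}$, uniformly in $\varepsilon$ and $\tau$. Neither $\Delta$ nor $\prod_j\gamma_{B_j}$ can be raised to a power smaller than one in (7), even at the cost of a constant depending on $d$.

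# 3. The possible sets of good bases

We now show that Corollary 6(ii) is the only geometric restriction on the set

$$G(p):=\{B\in\mathbb{B}:P_B\text{ is geometrically ergodic}\}.$$

A subset of $\mathbb{B}$ is *symmetric* if it is invariant under permutations and sign changes of the basis vectors. It is an $F_\sigma$ set if it is a countable union of closed subsets of $\mathbb{B}$, or equivalently of compact ones.

## 3.1. Main result.

**Theorem 8.** *Assume (A2), and let $G\subset\mathbb{B}$.*

*(a) There is a density $p$ satisfying (A1), with $G(p)=G$ and $P_{\rm FD}$ geometrically ergodic, if and only if $G$ is a symmetric $F_\sigma$ set.*

*(b) There is a density $p$ satisfying (A1), with $G(p)=G$ and $P_{\rm FD}$ not geometrically ergodic, if and only if $G$ is a symmetric $F_\sigma$ set and some hyperplane contains a vector of every basis in $G$.*

*In both cases, $p$ may be taken to be $C^\infty$ and $O(e^{-|x|^4/4})$.*

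The following proposition reduces the construction to a choice of contours. Its proof uses the drift function $p^{-s}$ with small $s$, as in Roberts and Rosenthal (1998) and Fort et al. (2003).

**Proposition 9.** *Assume (A2). Let $W$ be a $C^\infty$ function with $W(x)\ge|x|^4/4$. For $m\ge1$, let $\mathcal{K}_m$ be a weakly compact subset of $\{\nu_B:B\in\mathbb{B}\}\cup\{\nu_{\rm FD}\}$. Suppose that there are $\xi_m>0$ and $R_m<\infty$ such that*

$$\nu\{z:W(x+z)<W(x)\}>\xi_m\qquad\text{for all }\nu\in\mathcal{K}_m,\ |x|\ge R_m.\tag{10}$$

*Then there is a $C^\infty$ function $\Phi$, with $\Phi(0)=0$ and $\Phi'\ge1$, such that for the target $p\propto e^{-\Phi(W)}$, the kernel $P_\nu$ is geometrically ergodic for every $\nu\in\bigcup_m\mathcal{K}_m$.*

*Proof.* For $\delta>0$, the function

$$F_\delta(x,\nu):=\nu\{z:W(x+z)<W(x)-\delta\}$$

is lower semicontinuous, since it is the mass that the product of the point mass at $x$ and $\nu$ gives to a fixed open set. As $\delta\downarrow0$, it increases to the left hand side of (10). For integers $k\ge m$, the set

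$$C_{k,m}:=\{x:|x|\ge R_m,\ k\le W(x)\le k+1\}\times\mathcal{K}_m$$

is compact. Hence there is $\delta_k\in(0,1]$ such that $F_{\delta_k}>\xi_m$ on $C_{k,m}$ for all $m\le k$.

Choose $\Phi$ as in the statement, with $\Phi'\ge k/\delta_k$ on $[k-1,k+1]$ for all $k\ge1$. If $(x,\nu)\in C_{k,m}$, then the ratio $r:=p(x+z)/p(x)$ is at least $e^k$ with $\nu$-probability at least $\xi_m$.

Fix $m$ and $\nu\in\mathcal{K}_m$. Set $s:=\xi_m\in(0,1)$ and $V:=(p/\sup p)^{-s}$. Then

$$\frac{P_\nu V(x)}{V(x)}=\int\big\{1+(1\wedge r)(r^{-s}-1)\big\}\,\nu(dz).$$

The integrand equals $r^{-s}$ when $r\ge1$, and $1+r^{1-s}-r\le1+s$ when $r\le1$. Therefore $P_\nu V\le(1+s)V$ everywhere, and

$$\limsup_{|x|\to\infty}\frac{P_\nu V(x)}{V(x)}\le(1+s)(1-\xi_m)=1-\xi_m^2<1.$$

Since $V$ is continuous and balls are small, Theorem 1 applies. □

*Proof of Theorem 8.* We first prove necessity. The set $G(p)$ is clearly symmetric. If $f$ is bounded and continuous, then so is $D_f$, and $B\mapsto\mathcal{E}_{\nu_B}(f)$ is continuous. Such functions are dense in $L^2(\pi)$, so $B\mapsto\gamma_B$ is an infimum of continuous functions. Thus

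$$G(p)=\bigcup_m\{B:\gamma_B\ge1/m\}$$

is an $F_\sigma$ set. The hyperplane in (b) is given by Corollary 6(ii).

For sufficiency, write $G=\bigcup_mK_m$, where $K_1\subset K_2\subset\cdots$ are compact, symmetric and possibly empty. In case (b) we may assume, after a rotation, that the hyperplane is $H=\{x_d=0\}$. We start from a quartic form. In case (b) we add a term which confines the mass near the positive $x_1$-axis to a thin layer around $H$. We then place thin obstacles along the negative $x_1$-axis, in order to trap the bases outside $G$.

Say that a function $F$ *descends from $x$ along the unit vector $u$ up to distance $T$* if, for one choice of sign, $F(x\pm tu)<F(x)$ for all $0<t\le T$. This holds whenever $t\mapsto F(x+tu)$ is strictly monotone or strictly concave on $[-T,T]$.

*Step 1: the quartic form.* Write $x=(x_1,x')$ and set

$$W_0(x):=x_1^4-x_1^2|x'|^2+|x'|^4\ \ge\ |x|^4/4.$$

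By Euler's identity, $|\nabla W_0(x)|\ge|x|^3$. At $\pm e_1$ the gradient is $\pm4e_1$, and the Hessian restricted to $e_1^\perp$ is $-2I$. So $\max(|\partial_uW_0|,-\partial_u^2W_0)$ is positive at $\pm e_1$ for every unit vector $u$.

By compactness and homogeneity, there are $c_0>0$ and a cone $\Gamma:=\{|x'|\le\tau|x_1|\}$, with $\tau>0$, such that for all $x\in\Gamma$ and all unit $u$,

$$|\partial_uW_0(x)|\ge2c_0|x|^3\qquad\text{or}\qquad\partial_u^2W_0(x)\le-2c_0|x|^2.\tag{11}$$

For fixed $T$, we also have, uniformly in $|t|\le T$ and in $u$,

$$\partial_uW_0(x+tu)=\partial_uW_0(x)+O(|x|^2),\qquad\partial_u^2W_0(x+tu)=\partial_u^2W_0(x)+O(|x|).\tag{12}$$

*Step 2: the layer.* Let $\chi\ge0$ be a $C^\infty$ function supported in $\{x_1>0,\ |x'|\le\tau x_1/2\}$, homogeneous of degree $4$ for $|x|\ge1$, with $\chi(e_1)=1$. Let $\psi:\mathbb{R}\to[0,1]$ be $C^\infty$, with $\psi(0)=0$ and $\psi(t)=1$ for $|t|\ge1$. Set

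$$\Psi(x):=\chi(x)\,\psi(x_1x_d).$$

For a unit vector $u\in H$, the first two derivatives of $\psi(x_1x_d)$ along $u$ are $u_1x_d\,\psi'(x_1x_d)$ and $u_1^2x_d^2\,\psi''(x_1x_d)$, where $u_1=u\cdot e_1$. They vanish unless $|x_1x_d|\le1$. On the support of $\chi$ they are therefore $O(|x|^{-1})$ and $O(|x|^{-2})$. Hence, for some $C>0$,

$$|\partial_u\Psi(x)|\le C|x|^3,\qquad|\partial_u^2\Psi(x)|\le C|x|^2,\qquad u\in H,\ |u|=1,\ |x|\ge1.\tag{13}$$

Let $W_1:=W_0$ in case (a), and $W_1:=W_0+(c_0/C)\Psi$ in case (b). Put $\Gamma_-:=\Gamma\cap\{x_1<0\}$. For fixed $m$ and $T$, the following hold when $|x|$ is large enough.

- **(D1)** If $x\in\Gamma_-$, then $W_1$ descends from $x$ along every unit vector, up to distance $T$.
- **(D2)** Every $B\in K_m$ has a vector along which $W_1$ descends from $x$, up to distance $T$.
- **(D3)** In case (a), $W_1(x+z)<W_1(x)$ whenever $0<|z|\le1$ and $z$ makes an angle of at most $60^\circ$ with $-\nabla W_0(x)$.

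Indeed, (D1) follows from (11) and (12), since $W_1=W_0$ on $\{x_1<0\}$. Property (D3) follows from (12) and the lower bound on $|\nabla W_0|$. We denote by $\omega$ the volume of the sector in (D3), which depends only on $d$.

For (D2), suppose first that we are in case (a) or that $x\notin\Gamma$. Then $W_1=W_0$ within distance $T$ of $x$. By compactness of $K_m$, there is $c_m>0$ such that every $B\in K_m$ has a vector $u$ with $|\partial_uW_0(x)|\ge c_m|x|^3$, and (12) applies. In case (b) with $x\in\Gamma$, take a vector of $B$ lying in $H$, and use (11), (12) and (13).

*Step 3: the obstacles.* For $B\in\mathbb{B}$ and $n\ge1$, define the compact set

$$X(B,n):=\{tu:u\in B,\ 1/n\le|t|\le n\}.$$

Suppose that $B\notin K_n$. Every $B'\in K_n$ has a vector which is parallel to no vector of $B$. Otherwise $B$ would be obtained from $B'$ by permutations and sign changes, and would belong to $K_n$. By compactness, there is $\vartheta>0$ such that every $B'\in K_n$ has a vector $v$ with $|\sin\angle(u,v)|\ge\vartheta$ for all $u\in B$.

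Let $O$ and $O'$ be the open neighbourhoods of $X(B,n)$ of radii $\varrho$ and $\varrho/2$. A line parallel to $v$ meets $O$ in a set of length at most $2d\varrho/\vartheta$. We may thus choose $\varrho>0$ so small that:

- **(O1)** $O\subset\{0<|z|<n+1\}$, and $O$ has volume at most $\omega/2$;
- **(O2)** every $B'\in K_n$ has a vector $v$ such that all lines parallel to $v$ meet $O$ in length at most $1$.

The set $\mathcal{U}:=\{B''\in\mathbb{B}:X(B'',n)\subset O'\}$ is an open neighbourhood of $B$. For each $n$, select countably many of these neighbourhoods covering $\mathbb{B}\setminus K_n$. List all the selected objects, for all $n$, in a single sequence $(n_k,O_k,O_k',\mathcal{U}_k)_{k\ge1}$.

Choose points $y^k$ on the negative $x_1$-axis such that the balls with centres $y^k$ and radii $n_k+k+1$ are disjoint and contained in $\Gamma_-$. We call $y^k+O_k$ the $k$-th obstacle. Let $\varphi_k\ge0$ be a $C^\infty$ function supported in this obstacle, such that

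$$W_1+\varphi_k\ge W_1(y^k)+n_k\qquad\text{on }y^k+O_k'.\tag{14}$$

Set $W:=W_1+\sum_k\varphi_k$. The sum is locally finite, so $W$ is $C^\infty$, and $W\ge W_1\ge|x|^4/4$. If $W_1(x+z)<W_1(x)$ and $x+z$ lies in no obstacle, then $W(x+z)<W(x)$.

*Step 4: the geometrically ergodic kernels.* Fix $m$, and let $T:=2m+1$. If $|x|$ is large and the $k$-th obstacle comes within distance $T$ of $x$, then $k>T$, so that $x$ lies in the $k$-th ball. Thus at most one obstacle comes within distance $T$ of $x$, and if one does, then $x\in\Gamma_-$. For $B\in K_m$, choose $v\in B$ as follows.

- If there is no such obstacle, take $v$ from (D2).
- If there is one and $n_k\ge m$, then $B\in K_{n_k}$; take $v$ from (O2).
- If there is one and $n_k<m$, then it has diameter at most $2m$; take any $v\in B$.

In each case, by (D1) or (D2), $W_1$ descends from $x$ along $v$ up to distance $T$. Obstacles cover a length at most $2m$ of the descending segment. Hence the set

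$$\{t\in[-T,T]:W(x+tv)<W(x)\}$$

has length at least $1$. This proves (10) for the weakly compact set $\mathcal{K}_m:=\{\nu_B:B\in K_m\}$.

In case (a), (D3) and (O1) show that $\{|z|\le1:W(x+z)<W(x)\}$ has volume at least $\omega/2$ for large $|x|$. We may then add $\nu_{\rm FD}$ to $\mathcal{K}_m$.

Let $p\propto e^{-\Phi(W)}$ be given by Proposition 9. This density is positive, $C^\infty$ and $O(e^{-|x|^4/4})$. We have $G\subset G(p)$, and in case (a) the kernel $P_{\rm FD}$ is geometrically ergodic.

*Step 5: the remaining kernels.* Let $B\notin G$. For each $n$ there is $k$ with $n_k=n$ and $B\in\mathcal{U}_k$. The point $y^k$ lies in no obstacle. Since $\Phi'\ge1$, (14) gives $\alpha(y^k,y^k+z)\le e^{-n}$ for all $z\in X(B,n)$. Therefore

$$a(\nu_B)\le e^{-n}+1-\nu_B\big(X(B,n)\big)\longrightarrow0\qquad\text{as }n\to\infty.$$

By Proposition 2, $B\notin G(p)$.

Finally, in case (b), fix $z$ with $z_d\ne0$ and let $t\to+\infty$. Then $\Psi(te_1)=0$ and $\Psi(te_1+z)\sim t^4$, while $W_0(te_1+z)-W_0(te_1)=O(t^3)$. There are no obstacles in $\{x_1>0\}$, so $\alpha(te_1,te_1+z)\to0$. By dominated convergence $a(\nu_{\rm FD})=0$, and $P_{\rm FD}$ is not geometrically ergodic. □

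**Corollary 10.** *Assume (A2), and let $\mathcal{F}\subset\mathbb{B}$. The following are equivalent.*

*(i) For every target satisfying (A1), if all the bases in $\mathcal{F}$ are good, then $P_{\rm FD}$ is geometrically ergodic.*

*(ii) No hyperplane contains a vector of every basis in $\mathcal{F}$.*

*The smallest families with these properties have exactly $d$ members.*

*Proof.* Corollary 6(ii) shows that (ii) implies (i). If (ii) fails for a hyperplane $H$, apply Theorem 8(b) to the closed symmetric set of all bases having a vector in $H$; this shows that (i) fails. Given at most $d-1$ bases, choose one vector from each. These vectors lie in a hyperplane, so (ii) fails. On the other hand, $d$ bases in general position satisfy (ii). □

**Remark 5.** The densities in Theorem 8 are built for the purpose. We have not determined which sets $G(p)$ occur within smaller classes, such as log-concave densities or densities with polynomial logarithm.

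## 3.2. Examples.

*3.2.1. Example 4.* Take $G=\emptyset$ in Theorem 8(a). This gives a smooth target for which the full-dimensional algorithm is geometrically ergodic, while no linear change of coordinates makes the RSM so. The opposite extreme is impossible: by Corollary 6, if every basis is good, then $P_{\rm FD}$ is geometrically ergodic.

*3.2.2. Example 5.* Let $d=2$, and index the pairs of orthogonal axes by their angle modulo $90^\circ$. When $P_{\rm FD}$ is not geometrically ergodic, the possible sets of good angles are the empty set and the singletons. When it is geometrically ergodic, they are all the $F_\sigma$ subsets of the circle. There is thus a smooth target for which the RSM is geometrically ergodic exactly when the angle is a rational number of degrees. By Baire's theorem, there is no target satisfying (A1) for which the good angles are exactly the irrational ones.

*3.2.3. Example 6.* Let $G$ be the set of all bases having a vector in a given hyperplane $H$, and let $p$ be given by Theorem 8(b). Every unit vector $u\in H$ can be completed to a good basis by vectors lying outside the subspace $E_*$ of Theorem 7. It follows that $u\in E_*$, and so $E_*=H$. The subspace in Theorem 7 therefore cannot in general be taken of dimension less than $d-1$.

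# References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 34(4):4022–4071.

Ascolani, F., Roberts, G. O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.*, 15(1B):700–738.

Brown, A. and Jones, G. L. (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

Fort, G., Moulines, E., Roberts, G. O. and Rosenthal, J. S. (2003). On the geometric ergodicity of hybrid samplers. *J. Appl. Probab.*, 40(1):123–146.

Gallegos-Herrada, M. A., Ledvinka, D. and Rosenthal, J. S. (2024). Equivalences of geometric ergodicity of Markov chains. *J. Theoret. Probab.*, 37. arXiv:2203.04395.

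Jarner, S. F. and Hansen, E. (2000). Geometric ergodicity of Metropolis algorithms. *Stochastic Process. Appl.*, 85(2):341–361.

Johnson, A. A., Jones, G. L. and Neath, R. C. (2013). Component-wise Markov chain Monte Carlo: uniform and geometric ergodicity under mixing and composition. *Statist. Sci.*, 28(3):360–375.

Kwon, Y., Jones, G. L. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Livingstone, S. and Zanella, G. (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *J. R. Stat. Soc. Ser. B*, 84(2):496–523.

Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 55:961–962.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

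Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer, London.

Neal, P. and Roberts, G. O. (2006). Optimal scaling for partially updating MCMC algorithms. *Ann. Appl. Probab.*, 16(2):475–515.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.*, 2:13–25.

Roberts, G. O. and Rosenthal, J. S. (1998). Two convergence properties of hybrid samplers. *Ann. Appl. Probab.*, 8(2):397–407.

Roberts, G. O. and Tweedie, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 83(1):95–110.

Roberts, G. O. and Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.*, 38A:37–41.

Rudolf, D. and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms. *Electron. Commun. Probab.*, 18(49):1–8.

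Secchi, C. and Zanella, G. (2025). Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175.

Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.*, 8(1):1–9.
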